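\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{protocol}{Protocol}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Scale-free Synchronization for Homogeneous and Heterogeneous Discrete-time Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the four theorems of Nojavanzadeh, Liu, Saberi and Stoorvogel on scale-free collaborative protocols in discrete time, under their hypotheses. Homogeneous agents are stabilizable and detectable, with eigenvalues in the closed unit disc. Heterogeneous agents are stabilizable, detectable from a local measurement and right-invertible, with a known bound on the orders of their infinite zeros. The graph is fixed and has a directed spanning tree or, in the regulated case, is reachable from the agents that measure an exosystem with eigenvalues in the closed unit disc. The closed loop is analyzed once, without eigenvalues of the graph, and the structural homogenization lemma is replaced by a short reachability argument.
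\end{abstract}

\section{Introduction}

Synchronization of a multi-agent system (MAS) means asymptotic agreement of states or outputs, obtained from information exchanged between neighbors. For integrator agents it is a question about powers and products of stochastic matrices, see \cite{JLM,RB}. For general linear agents, the protocol must also account for the dynamics of each agent.

For homogeneous discrete-time MAS, neutrally stable agents were treated in \cite{Tuna} and observer-type protocols in \cite{LDC}. Scardovi and Sepulchre \cite{SS} let the controllers exchange their states, which admits all agent eigenvalues in the closed unit disc. Their output feedback uses each agent's own output. For heterogeneous MAS with introspective right-invertible agents, \cite{YSSG} and \cite{WSY} make the agents almost identical by local pre-compensators, in continuous and discrete time respectively. That construction goes through squaring down, rank equalization and a pre-feedback in a special coordinate basis.

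Nojavanzadeh, Liu, Saberi and Stoorvogel \cite{NLSS} gave four protocols that are \emph{scale-free}: their design uses neither the graph nor the number of agents. The proofs in \cite{NLSS} derive a Kronecker-product closed loop four times. They rest on a lemma about a reduced network matrix, on two quoted results about graph spectra, and on two lemmas quoted from \cite{WSY} for homogenization and for remodeling the exosystem. The continuous-time paper \cite{NLSS2} follows the same route.

In this paper we prove Theorems 1--4 of \cite{NLSS}, with the same numbering, and use none of these auxiliary results. The simplifications are as follows.
\begin{itemize}
\item We compute modulo exponentially decaying sequences, with the agents as the columns of a matrix. The closed loop is then a single identity, $e^+\approx AeP$. No reduced network, Kronecker product or graph eigenvalue appears, and each theorem reduces in a few lines to the one before it.
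\item Homogenization needs only a stabilizing feedback and a right inverse of the agent's transfer matrix. Arbitrary initial conditions are handled by regarding the initial state of the compensator as the result of a past input. This is the main saving.
\item The exosystem is remodeled by the Cayley--Hamilton theorem and treated as one more agent, so the regulated case needs no stability analysis of its own.
\end{itemize}

Several ingredients are borrowed. The protocols and the observer error in Theorem~\ref{t2} are from \cite{NLSS}. The variable $x-\eta$, and the idea of setting geometric consensus against polynomial growth, are in \cite{SS}. The contraction in Lemma~\ref{l1} is Markov's classical argument, see \cite{Seneta}. A leader is treated as an extra node in \cite{JLM}. The plan of homogenizing first is from \cite{YSSG,WSY}, and matching a transfer matrix by a proper compensator is classical \cite{Kucera,Antsaklis}. Beyond elementary linear algebra, we use only stabilizing gains, minimal realizations \cite{Kailath}, and the definition of infinite zeros.

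\subsection*{Notations and definitions}

We write $f^+(k)=f(k+1)$. Vectors carry the $1$-norm and matrices the induced norm. A matrix is \emph{Schur} if its eigenvalues have modulus less than $1$. A sequence $f$ \emph{decays} if $\|f(k)\|\le c\gamma^k$ for some $c$, some $\gamma\in(0,1)$ and all $k\ge0$. We write $f\approx g$ if $f-g$ decays. This relation is preserved by sums and by multiplication with constant matrices. The convolution of two decaying sequences decays, being $O((k+1)\gamma^k)$. Variation of constants therefore gives
\begin{equation}\label{schur}
M\text{ Schur and }f^+\approx Mf\quad\Longrightarrow\quad f\approx0 .
\end{equation}

The network is a fixed directed graph on $\{1,\dots,N\}$ with weights $a_{ij}\ge0$ and $a_{ii}=0$. It has an edge from $j$ to $i$ when $a_{ij}>0$, and $d_{in}(i)=\sum_ja_{ij}$. A \emph{weight matrix} of the graph is a nonnegative matrix $D=[d_{ij}]$ with unit row sums and positive diagonal such that, for $i\ne j$, $d_{ij}>0$ exactly when there is an edge from $j$ to $i$. The choice in \cite{NLSS} is $d_{ij}=a_{ij}/(1+d_{in}(i))$ for $i\neq j$. We allow any weight matrix and put $P=D^\top$.

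Given vectors $f_1,\dots,f_N$, the same letter without an index is the matrix $f=(f_1\ \cdots\ f_N)$. The $i$th column of $f(I-P)$ is then $\sum_jd_{ij}(f_i-f_j)$.

\section{Homogeneous MAS with Non-introspective Agents}

The agents of this section share the model
\begin{equation}\label{agent}
x_i^+=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N .
\end{equation}

\begin{assumption}\label{a1}
The pair $(A,B)$ is stabilizable, $(C,A)$ is detectable, and no eigenvalue of $A$ has modulus greater than $1$.
\end{assumption}

Agent $i$ receives
\begin{equation}\label{zeta}
\zeta_i=\sum_jd_{ij}(y_i-y_j),\qquad \hat\zeta_i=\sum_jd_{ij}(\eta_i-\eta_j),
\end{equation}
where $\eta_i$ is part of its controller state. In matrix form, $\zeta=y(I-P)$ and $\hat\zeta=\eta(I-P)$.

\begin{definition}
A graph on $N$ nodes belongs to $\mathbb G^N$ if it has a directed spanning tree, that is, if some node (a root) has a directed path to every other node.
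\end{definition}

\begin{problem}\label{p1}
From $(C,A,B)$ alone, design a linear dynamic controller driven by $\zeta_i$ and $\hat\zeta_i$ such that $x_i-x_j\to0$ for all $i,j$, every $N$, every graph in $\mathbb G^N$ and all initial conditions.
\end{problem}

\noindent\textbf{Protocol Design.} Fix any $K$ and $H$ for which $A-BK$ and $A-HC$ are Schur.

\subsection{Full-state coupling}

Here $C=I$, so $\zeta=x(I-P)$.

\begin{protocol}\label{pr1}
Agent $i$ runs
\[
\eta_i^+=(A-BK)\eta_i+A\zeta_i-A\hat\zeta_i,\qquad u_i=-K\eta_i .
\]
\end{protocol}

\begin{theorem}\label{t1}
Under Assumption~\ref{a1} with $C=I$, Protocol~\ref{pr1} solves Problem~\ref{p1}. More generally, for every graph in $\mathbb G^N$, all sequences with
\begin{equation}\label{loop}
x^+\approx Ax-BK\eta,\qquad \eta^+\approx A\eta-BK\eta+A(x-\eta)(I-P)
\end{equation}
satisfy $x_i\approx x_j$ for all $i,j$.
\end{theorem}

The following lemma is the only convergence estimate for the network that we need.

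\begin{lemma}\label{l1}
Let the graph be in $\mathbb G^N$ and let the eigenvalues of $A$ lie in the closed unit disc. If $e^+\approx AeP$, then $e_i\approx e_j$ for all $i,j$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l1}]
Let $\ell$ be a root. Since $d_{ii}>0$, a path from $\ell$ to any node can be padded to length $N$. Hence all entries in row $\ell$ of $P^N$ are at least some $\varepsilon\in(0,1)$. Subtracting $\varepsilon$ from these entries leaves a nonnegative matrix with column sums $1-\varepsilon$, which agrees with $P^N$ on vectors $c$ whose entries sum to zero. As $P$ preserves such vectors and $\|P\|=1$, they satisfy
\[
\|P^kc\|\le(1-\varepsilon)^{\lfloor k/N\rfloor}\|c\| .
\]
Because $\|A^k\|$ grows at most polynomially, the product $\|A^k\|\,\|P^kc\|$ decays. With $f=e^+-AeP\approx0$ we have
\[
e(k)c=A^ke(0)P^kc+\sum_{t=0}^{k-1}A^tf(k-1-t)P^tc .
\]
The first term decays, and the sum is bounded by a convolution of decaying sequences. Take for $c$ the difference of the $i$th and $j$th unit vectors.
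\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
The closed loop satisfies \eqref{loop} with equality. Put $e=x-\eta$. Subtracting the two relations in \eqref{loop} gives $e^+\approx AeP$, so $e_i\approx e_j$ by Lemma~\ref{l1}. The first relation reads $x^+\approx(A-BK)x+BKe$. Hence $(x_i-x_j)^+\approx(A-BK)(x_i-x_j)$, and \eqref{schur} applies.
\end{proof}

\subsection{Partial-state coupling}

\begin{protocol}\label{pr2}
Agent $i$ runs
\begin{equation}\label{prot}
\begin{aligned}
\eta_i^+&=(A-BK)\eta_i+A\hat x_i-A\hat\zeta_i,\\
\hat x_i^+&=A\hat x_i-BK\hat\zeta_i+H(\zeta_i-C\hat x_i),
\end{aligned}
\end{equation}
and applies $u_i=-K\eta_i$.
\end{protocol}

\begin{theorem}\label{t2}
Under Assumption~\ref{a1}, Protocol~\ref{pr2} solves Problem~\ref{p1}. More generally, for every graph in $\mathbb G^N$, all sequences that satisfy \eqref{zeta}, \eqref{prot} and
\begin{equation}\label{approx}
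x^+\approx Ax-BK\eta,\qquad y\approx Cx
\end{equation}
satisfy $x_i\approx x_j$, and hence $y_i\approx y_j$, for all $i,j$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t2}]
Put $w=x(I-P)-\hat x$. Multiplying \eqref{approx} on the right by $I-P$ gives
\[
x^+(I-P)\approx Ax(I-P)-BK\hat\zeta,\qquad \zeta-C\hat x\approx Cw .
\]
Subtracting the equation for $\hat x$ yields $w^+\approx(A-HC)w$, so $\hat x\approx x(I-P)$ by \eqref{schur}. The equation for $\eta$ now becomes the second relation of \eqref{loop}, and Theorem~\ref{t1} applies.
\end{proof}

\section{Heterogeneous MAS with Introspective Agents}

Now each agent has its own model and a local measurement $z_i$:
\begin{equation}\label{het}
x_i^+=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\R^p,\qquad z_i=C_i^mx_i .
\end{equation}

\begin{assumption}\label{a2}
For each $i$, the pair $(A_i,B_i)$ is stabilizable, $(C_i^m,A_i)$ is detectable, and $(C_i,A_i,B_i)$ is right-invertible, with infinite zeros of order at most $\bar n_d$.
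\end{assumption}

The common bound $\bar n_d\ge1$ enters the design, as it does in \cite{NLSS}. Detectability of $(C_i,A_i)$, which is also assumed there, will not be needed.

\begin{remark}\label{inverse}
Right-invertibility means that $G_i(\lambda)=C_i(\lambda I-A_i)^{-1}B_i$ has rank $p$ over the rational functions. (With smaller rank, all outputs would obey a common nontrivial difference equation, so not every reference could be reproduced.) The orders $q_1,\dots,q_p$ of the infinite zeros are defined by the Smith--McMillan form at infinity \cite{VLK},
\[
G_i=U\begin{pmatrix}\Lambda^{-1}&0\end{pmatrix}V,\qquad \Lambda=\diag\{\lambda^{q_1},\dots,\lambda^{q_p}\},
\]
where $U$, $V$ and their inverses are proper real rational matrices. Thus $R_i=V^{-1}\binom{\Lambda}{0}U^{-1}$ satisfies $G_iR_i=I$, and $\lambda^{-\bar n_d}R_i$ is proper.
\end{remark}

\begin{problem}\label{p2}
For each agent, design a linear dynamic controller driven by $\zeta_i$, $\hat\zeta_i$ and $z_i$, using only its own model and $\bar n_d$, such that $y_i-y_j\to0$ for all $i,j$, every $N$, every graph in $\mathbb G^N$ and all initial conditions.
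\end{problem}

In the regulated problem, a reference is generated by an exosystem $x_r^+=A_rx_r$, $y_r=C_rx_r\in\R^p$.

\begin{assumption}\label{a3}
No eigenvalue of $A_r$ has modulus greater than $1$.
\end{assumption}

Observability of $(C_r,A_r)$, assumed in \cite{NLSS}, will not be needed either. Let $\mathcal C$ be the nonempty set of agents that measure $y_i-y_r$. Put $\iota_i=1$ for $i\in\mathcal C$ and $\iota_i=0$ otherwise. Agent $i$ now receives
\begin{equation}\label{zetabar}
\bar\zeta_i=\frac{\sum_ja_{ij}(y_i-y_j)+\iota_i(y_i-y_r)}{2+d_{in}(i)},\qquad
\check\zeta_i=\frac{\sum_ja_{ij}(\eta_i-\eta_j)+\iota_i\eta_i}{2+d_{in}(i)} .
\end{equation}

\begin{definition}
A graph on $N$ nodes belongs to $\mathbb G^N_{\mathcal C}$ if every node lies in $\mathcal C$ or can be reached from $\mathcal C$ by a directed path.
\end{definition}

\begin{problem}\label{p3}
For each agent, design a linear dynamic controller driven by $\bar\zeta_i$, $\check\zeta_i$ and $z_i$, using only its own model, $\bar n_d$ and the exosystem model, such that $y_i-y_r\to0$ for all $i$, every $N$, every graph in $\mathbb G^N_{\mathcal C}$ and all initial conditions, including $x_r(0)$.
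\end{problem}

\subsection{Output synchronization}

A \emph{target model} is a triple $(C,A,B)$ with $p$ outputs that satisfies Assumption~\ref{a1} and whose transfer matrix $G$ makes $\lambda^{\bar n_d}G$ proper. Such models exist. Let $\pi(\lambda)=\sum_{t=0}^\nu\pi_t\lambda^t$ be real and monic, with $\nu\ge\bar n_d$ and all roots in the closed unit disc, for instance $(\lambda-1)^{\bar n_d}$. Then the system
\begin{equation}\label{pi}
\sum_{t=0}^\nu\pi_t\,y(k+t)=v(k),\qquad\text{with state }(y(k),\dots,y(k+\nu-1)),
\end{equation}
is reachable and observable, its eigenvalues are the roots of $\pi$, and $G=I_p/\pi$.

A pre-compensator
\begin{equation}\label{pre}
\xi_i^+=A_{i,h}\xi_i+B_{i,h}z_i+E_{i,h}v_i,\qquad u_i=C_{i,h}\xi_i+D_{i,h}v_i
\end{equation}
\emph{matches} agent $i$ to the target if, for every initial state $(x_i(0),\xi_i(0))$ and every input sequence $v_i$, there is a sequence $\bar x_i$ with
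\begin{equation}\label{match}
\bar x_i^+\approx A\bar x_i+Bv_i,\qquad y_i\approx C\bar x_i .
\end{equation}

\begin{lemma}\label{l2}
Under Assumption~\ref{a2}, each agent can be matched to any target model by a pre-compensator \eqref{pre} that depends only on that agent and the target.
\end{lemma}

\begin{proof}
Choose $F$ and $J$ so that $A_F=A_i-B_iF$ and $A_i-JC_i^m$ are Schur. With $R_i$ from Remark~\ref{inverse}, put
\[
\Phi=I+F(\lambda I-A_i)^{-1}B_i,\qquad T=\Phi R_iG .
\]
The matrix $T$ is proper, since $\Phi$, $\lambda^{-\bar n_d}R_i$ and $\lambda^{\bar n_d}G$ are. From $B_i\Phi=(\lambda I-A_F)(\lambda I-A_i)^{-1}B_i$ we get
\begin{equation}\label{tf}
C_i(\lambda I-A_F)^{-1}B_i\,T=G_iR_iG=G .
\end{equation}
Take a minimal, hence reachable, realization of $T$ with state $\theta$, input $v_i$ and output $s$, and set
\[
\chi^+=A_i\chi+B_iu_i+J(z_i-C_i^m\chi),\qquad u_i=-F\chi+s .
\]
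This has the form \eqref{pre} with $\xi_i=(\chi,\theta)$. Since $(x_i-\chi)^+=(A_i-JC_i^m)(x_i-\chi)$, we have $\chi\approx x_i$, and so $x_i^+\approx A_Fx_i+B_is$.

Now fix an initial state and an input. By reachability, we can extend $v_i$ back to some time $-\tau$ so that it steers $\theta$ from $\theta(-\tau)=0$ to the given $\theta(0)$. This extends $s$ too, without changing it for $k\ge0$. Define
\[
\tilde x^+=A_F\tilde x+B_is,\qquad \bar x_i^+=A\bar x_i+Bv_i,\qquad \tilde x(-\tau)=0,\quad \bar x_i(-\tau)=0 .
\]
By \eqref{tf}, $C_i\tilde x$ and $C\bar x_i$ are the responses from rest of two systems with the same transfer matrix and the same input, so they are equal. Finally, $(x_i-\tilde x)^+\approx A_F(x_i-\tilde x)$ for $k\ge0$. By \eqref{schur}, $y_i=C_ix_i\approx C_i\tilde x=C\bar x_i$.
\end{proof}

\begin{remark}\label{covers}
These definitions include every design allowed in \cite{NLSS}. The targets there are invertible without invariant zeros, hence controllable and observable. Their eigenvalues lie in the closed unit disc, and their uniform rank $n_q\ge\bar n_d$ makes $\lambda^{\bar n_d}G$ proper. The pre-compensators there are required to give $\bar x_i^+=A\bar x_i+B(v_i+d_i)$ and $y_i=C\bar x_i$, with $d_i$ the output of an autonomous Schur system. This is a special case of \eqref{match}. We do not reprove that special form, since the theorems need only \eqref{match}.
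\end{remark}

\noindent\textbf{Protocol Design.}

\begin{protocol}\label{pr3}
Choose a target model $(C,A,B)$, matching pre-compensators \eqref{pre}, and gains that make $A-BK$ and $A-HC$ Schur. Agent $i$ runs \eqref{prot} and feeds $v_i=-K\eta_i$ to its pre-compensator.
\end{protocol}

\begin{theorem}\label{t3}
Under Assumption~\ref{a2}, Problem~\ref{p2} is solvable. The choices in Protocol~\ref{pr3} can be made, and each such choice gives $y_i\approx y_j$ for every $N$, every graph in $\mathbb G^N$ and all initial conditions.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t3}]
The choices exist by \eqref{pi} and Lemma~\ref{l2}. Along any closed-loop solution, \eqref{match} with $v_i=-K\eta_i$ is \eqref{approx} with $\bar x$ in place of $x$. Theorem~\ref{t2} gives $y_i\approx y_j$.
\end{proof}

\begin{remark}
As \cite{NLSS} asks, agreement is not obtained by forcing the outputs to zero. With the target \eqref{pi} and the compensators of Lemma~\ref{l2}, every free output of the target occurs as a synchronized trajectory. To see this, take an input that steers the target from rest to the desired state, and apply it to every compensated agent from rest. Use the resulting states as initial states, with $\eta=\hat x=0$. By \eqref{tf}, the closed-loop solution has $\zeta=0$ and $v=0$, and each $y_i$ equals the chosen free output.
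\end{remark}

\subsection{Regulated output synchronization}

A target model \emph{contains the exosystem} if every output $y_r$ of the exosystem can be written as $y_r=C\bar x_0$ with $\bar x_0^+=A\bar x_0$. The remodeled exosystem $(\check C_r,\check A_r,\check B_r)$ used in \cite{NLSS} is such a target by its defining properties. Existence is immediate.

\begin{lemma}\label{l3}
Under Assumption~\ref{a3}, the system \eqref{pi} with $\pi(\lambda)=\lambda^{\bar n_d}\det(\lambda I-A_r)$ is a target model that contains the exosystem.
\end{lemma}

\begin{proof}
The roots of $\pi$ lie in the closed unit disc, and its degree is at least $\bar n_d$. By the Cayley--Hamilton theorem, $\sum_t\pi_ty_r(k+t)=C_r\pi(A_r)x_r(k)=0$. So $y_r$ solves \eqref{pi} with $v=0$.
\end{proof}

\noindent\textbf{Protocol Design.}

\begin{protocol}\label{pr4}
Use Protocol~\ref{pr3} with a target model that contains the exosystem, and with $\bar\zeta_i,\check\zeta_i$ in place of $\zeta_i,\hat\zeta_i$.
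\end{protocol}

\begin{theorem}\label{t4}
Under Assumptions~\ref{a2} and~\ref{a3}, Problem~\ref{p3} is solvable. The choices in Protocol~\ref{pr4} can be made, and each such choice gives $y_i\approx y_r$ for every $N$, every graph in $\mathbb G^N_{\mathcal C}$ and all initial conditions.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t4}]
The choices exist by Lemmas~\ref{l2} and~\ref{l3}. Add a node $0$ with state $\bar x_0$, output $y_0=y_r$ and $\eta_0=\hat x_0=0$. Put $d_{00}=1$ and, for distinct $i,j\ge1$,
\[
d_{0j}=0,\qquad d_{i0}=\frac{\iota_i}{2+d_{in}(i)},\qquad d_{ij}=\frac{a_{ij}}{2+d_{in}(i)},\qquad d_{ii}=\frac{2-\iota_i}{2+d_{in}(i)} .
\]
This is a weight matrix of a graph on $N+1$ nodes with root $0$. Its signals \eqref{zeta} equal \eqref{zetabar} at the nodes $i\ge1$ and vanish at node $0$. So all $N+1$ nodes satisfy \eqref{prot} and \eqref{approx}, with $\bar x$ in place of $x$. Theorem~\ref{t2} gives $y_i\approx y_0=y_r$.
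\end{proof}

\section{Numerical Example}

We illustrate Lemma~\ref{l2} with an agent that can be checked by hand. Omitting the agent index, let
\[
x_1^+=x_2,\qquad x_2^+=u,\qquad y=x_2-2x_1,\qquad z=x .
\]
Its transfer function is $(\lambda-2)/\lambda^2$, so we may take $\bar n_d=1$ and the target $\bar x^+=\bar x+v$ with output $\bar x$. With $F=0$ the observer plays no role, and $T=\lambda^2/((\lambda-1)(\lambda-2))$ has the minimal realization
\[
\theta_1^+=\theta_2,\qquad \theta_2^+=u,\qquad u=3\theta_2-2\theta_1+v .
\]
The sequence $\bar x=\theta_2-2\theta_1$ satisfies $\bar x^+=\bar x+v$. From any initial state, $x(k)=\theta(k)$ for $k\ge2$, and hence $y(k)=\bar x(k)$ for $k\ge2$. This is \eqref{match}. With $K=H=1$, the network part of Protocol~\ref{pr3} is
\[
\eta_i^+=\hat x_i-\hat\zeta_i,\qquad \hat x_i^+=\zeta_i-\hat\zeta_i,\qquad v_i=-\eta_i .
\]

The example also shows the scope of Theorems~\ref{t3} and~\ref{t4}. Here, as in \cite{NLSS}, they concern outputs and do not assert that internal states stay bounded. The mode $2^k$ is present in $u$ and invisible in $y$. Any pre-compensator that matches this agent to this target has that mode, because its transfer function from $v$ to $u$ must equal $T$.

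\end{document}
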